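# ADAPTIVE ALLOCATION WITH A LIMITED NUMBER OF COMPARISONS

Claude

*Autonomous unpublished manuscript*

Suppose that a rule for the $k$-armed bandit problem with horizon $N$ learns about the data only from the answers to at most $D$ yes-or-no questions, each concerning one population. For exponential families and smooth priors, it is shown that the order $(\log N)^2$ of the unrestricted Bayes risk is attainable if and only if $D$ exceeds $\frac12\log_2N$ by at least a positive multiple of $(\log N)^{1/2}$. If the excess is of larger order, Lai's optimal constant is attained as well, by rules that only compare sample means with thresholds. The order of the Bayes risk is also found for smaller excesses.

*Key words and phrases.* Sequential experimentation, Bayes risk, bisection, communication complexity, entropy.

**1. Introduction and summary.** Let $\Pi_1,\dots,\Pi_k$, $k\ge2$, be populations from a nondegenerate exponential family $e^{\theta y-\psi(\theta)}$. Their parameters are assumed to lie in a compact interval interior to the natural parameter space. After an affine change of the observations, the vector of means $\mu=(\mu_1,\dots,\mu_k)$ ranges over $[0,1]^k$. Let $V(x)$ be the variance corresponding to the mean $x$. If an allocation rule takes $T_n(j)$ of its first $n$ observations from $\Pi_j$, its regret at the horizon $N$ is

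$$R_N(\mu)=\sum_{j=1}^k\big(\max_i\mu_i-\mu_j\big)E_\mu T_N(j).$$

Let $h$ be a continuous positive prior density on $[0,1]^k$, and put $\mu_j^*=\max_{i\ne j}\mu_i$. Theorem 3 of Lai (1987), written in terms of the means, states that the infimum of the Bayes risk over all rules satisfies

$$\inf\int R_Nh\,d\mu\sim\kappa(\log N)^2,\qquad \kappa=\frac12\sum_{j=1}^k\int V(\mu_j^*)\,h(\mu)\big|_{\mu_j=\mu_j^*}\prod_{i\ne j}d\mu_i. \tag{1.1}$$

Lai attains (1.1) by following the largest of $k$ upper confidence bounds. His Theorem 4 shows that these need only be compared to accuracy $N^{-1/2}$, and his Section 5 does this by a bisection that is resumed at every stage. Its basic operation decides whether one confidence bound exceeds a given number, which amounts to comparing one sample mean with a threshold. The algorithm performs at least one such operation per stage. We ask how many are needed in the whole experiment.

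A *question* names a population and asks whether the observations taken from it so far lie in a specified measurable set. It is a *comparison* if it asks whether their mean exceeds a specified number. A rule has *budget* $D$ if it never asks more than $D$ questions, and if all its actions are determined by the earlier answers and an independent random seed. These actions include when to ask and what to ask. Let $B_N(D)$ be the infimum of the Bayes risk over such rules, and let $B_N^*(D)\ge B_N(D)$ be the infimum when only comparisons are allowed. Write

$$D=\tfrac12\log_2N+\lambda. \tag{1.2}$$

We show that, if $\lambda/(\log\log N)^2\to\infty$, then

$$B_N(D)\asymp B_N^*(D)\asymp(\log N)^2+\frac{(\log N)^3}{\lambda^2}. \tag{1.3}$$

Moreover, $B_N^*(D)\sim\kappa(\log N)^2$ if $\lambda/(\log N)^{1/2}\to\infty$. Thus, for any fixed $k$, an entire asymptotically Bayes experiment costs only slightly more than a single bisection to accuracy $N^{-1/2}$.

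The second term has a simple explanation. While two means are being resolved at scale $s$, one can afford about $s^{-2}\log N$ observations. A threshold is therefore blurred over a fraction $(\log N)^{-1/2}$ of the interval being halved, and that fraction of the answer is noise. There are about $\frac12\log_2N$ scales. The lower bound shows that no choice of questions avoids this loss. The difficulty in the upper bound is that the rule must notice when the two means separate, although it cannot afford even one extra question per scale to check.

Later work on Lai's rules and Bayes risk, such as Kaufmann (2018) and Ren and Zhang (2024), allows full access to the data. Vial, Shakkottai and Srikant (2020) and Hanna, Yang and Fragouli (2022) use one or a few bits per observation. Perchet, Rigollet, Chassang and Snowberg (2016) restrict the number of looks at the data, but not what a look reveals. Closest to our problem is the work of Salgia and Zhao (2023) on distributed linear bandits, where a total of order $\log N$ bits is necessary and sufficient for nearly minimax regret. A noiseless analogue, that of selecting the largest of several numbers from few bits, was studied by Blumrosen, Nisan and Segal (2007). We know of no earlier result giving either term of the budget needed for (1.1).

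Section 2 develops a bisection shared by two populations. Section 3 builds the allocation rules on it, and Section 4 proves the lower bounds. Throughout, $c$ and $C$ denote positive constants that do not depend on $N$, $D$, $\mu$ or the parameter $u$ introduced below.

**2. A bisection scheme for two populations.** Let $Y_{j,1},Y_{j,2},\dots$ be the observations from $\Pi_j$, let $\bar Y_{j,r}$ be the mean of the first $r$, and let $\hat\mu_{j,r}$ be the point of $[0,1]$ nearest to $\bar Y_{j,r}$. The Kullback–Leibler number is $I(x,y)=\int_x^y(z-x)V(z)^{-1}dz$. Hence

$$I(x,y)\ge c(x-y)^2,\qquad I(x,z)\ge I(x,y)+I(y,z)\quad\text{for }x\le y\le z. \tag{2.1}$$

The maximal inequality for likelihood ratios gives, for $n,y>0$,

$$P_\mu\{\hat\mu_{j,r}\le\mu_j\text{ and }I(\hat\mu_{j,r},\mu_j)\ge y\text{ for some }r\ge n\}\le e^{-ny}. \tag{2.2}$$

The same holds for upper deviations, and so

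$$P_\mu\Big\{\sup_{r\ge n}|\hat\mu_{j,r}-\mu_j|\ge y\Big\}\le2e^{-cny^2}. \tag{2.3}$$

To control the errors at many scales together, define

$$\zeta_t=1+2^t\sum_{j=1}^k\ \sup_{r\ge4^{t-1}}|\bar Y_{j,r}-\mu_j|,\qquad t=0,1,\dots.$$

LEMMA 1. *There exist $c_0,C>0$ such that, for all $\mu$ and all finitely supported sequences $a_t\in[0,1]$,*

$$E_\mu\exp\Big(c_0\sum a_t\zeta_t\Big)\le\exp\Big(C\sum a_t\Big).$$

PROOF. By independence it suffices to treat one population. Let $X_l$, $l\ge0$, be $2^{-l}$ times the largest absolute partial sum of the centered observations in the block $(4^{l-1},4^l]$. The $X_l$ are independent. Doob's inequality, with exponent a small multiple of $2^{-l}$, gives $Ee^{c_1X_l}\le C$ for some $c_1>0$.

If $r\ge4^{t-1}$ lies in block $m$, then $m\ge t-1$, and

$$2^t|\bar Y_{j,r}-\mu_j|\le2^t4^{1-m}\sum_{l\le m}2^lX_l\le16\sum_l2^{-|l-t|}X_l.$$

This population therefore contributes at most $48\sum b_lX_l$ to $\sum a_t\zeta_t$, where $0\le b_l\le1$ and $\sum b_l\le\sum a_t$. By Jensen's inequality, $Ee^{c_1b_lX_l}\le C^{b_l}$. □

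A *cell of level* $t$ is a closed dyadic subinterval of $[0,1]$ of length $2^{-t}$. To *raise* $\Pi_j$ to $n$ is to sample from it, if necessary, until its sample size is at least $n$.

Fix $0<u\le\frac12$ and $M\ge1$. A *descent* is the following procedure for two populations, say $\Pi_1$ and $\Pi_2$. It may start from a cell $S$ of length $s$ provided that

$$\begin{aligned}&\hat\mu_{1,r}\in S&&\text{for some }r\ge(us)^{-2},\\ &\operatorname{dist}(\hat\mu_{2,r},S)\le(M+1)s&&\text{for some }r\ge s^{-2}.\end{aligned} \tag{2.4}$$

The endpoints of $S$ are said to *belong* to $\Pi_1$ and to have *tolerance* $us$. The descent maintains a current cell, an ordering $(p,q)$ of the two populations, and a number $K$. Initially these are $S$, $(2,1)$ and $1$.

A *step on* $\Pi_j$, from a current cell of length $s$, raises $\Pi_j$ to $\sigma^{-2}$, where

$$\sigma=uK^{2/3}s,$$

and asks whether its sample mean exceeds the midpoint of the cell. The upper half is kept if the answer is yes (written 1), and the lower half if it is no (written 0). The midpoint belongs to $\Pi_j$ and has tolerance $\sigma$.

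The answers are read as a succession of *words* of two kinds:

$$\text{first kind: } 1^i0\ (i\ge1)\ \text{ or }\ 0^i1\ (1\le i\le7);\qquad \text{second kind: } 0^81^i0\ (i\ge0).$$

The steps of a word are on $\Pi_p$, except that those following an initial $0^8$ are on $\Pi_q$. After a word of the first kind and length $\ell$, interchange $p$ and $q$ and set $K=2^\ell$. After a word of the second kind and length $\ell$, multiply $K$ by $2^\ell$. In this way each population tests the other's interval while halving it. A run of zeros suggests that $\Pi_p$ is inferior, and the sampling is then passed to $\Pi_q$.

Let $\sigma_0$ denote the tolerance of the first step of a word. The descent *stops* after a step if the length of the new cell is at most the tolerance of one of its endpoints, or at most the $\sigma_0$ of the word containing that step. Whether it stops depends only on $u$ and the answers.

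Let $\mathcal W$ be the set of strings consisting of at most one word of the first kind, followed by any number of words of the second kind. There are two words of each length $\ell\ge2$, and $\sum_{\ell\ge9}2^{-\ell/3}<1$. Hence

$$\Gamma=\sum_{w\in\mathcal W}2^{-|w|/3}<\infty. \tag{2.5}$$

The following properties hold by induction.

(D1) If the lower endpoint $x$ of the current cell belongs to $\Pi_j$ and has tolerance $\sigma$, then $\hat\mu_{j,r}\ge x$ for some $r\ge\sigma^{-2}$. For the upper endpoint the inequality is $\hat\mu_{j,r}\le x$.

(D2) At the start of a word both endpoints belong to $\Pi_q$, and $K=2^{|w|}$. Here $w\in\mathcal W$ consists of the answers since the start of the last word of the first kind, or of all the answers if there is no such word.

(D3) When a step is taken from a cell of length $s$, the tolerances of its endpoints, and also $\sigma$ and $\sigma_0$, are less than $s$. In particular, $uK^{2/3}<1$.

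For (D3), note that a word of length $\ell$ is completed without stopping only if $uK^{2/3}2^\ell<1$, and that the next value of $K$ is at most $K2^\ell$.

THEOREM 1. (i) *If the answers are fair coin tosses, the number $\tau$ of steps in a descent satisfies $P\{\tau\le x\}\le Cux$ for all $x\ge0$, with an absolute constant $C$. Consequently, for independent copies of $\tau$,*

$$P\{\tau_1+\dots+\tau_\nu\le x\}\le(Cux)^\nu/\nu!. \tag{2.6}$$

(ii) *Suppose that a rule performs descents on $\Pi_1,\Pi_2$ at levels not exceeding $L$, and raises both populations to $4^t$ whenever a descent stops at level $t$. Let $n'$ be the number of observations taken in these operations from the population with the smaller mean. Then, with $C$ depending on $M$,*

$$\int|\mu_1-\mu_2|\,E_\mu n'\,d\mu\le Cu^{-2}(L+1).$$

PROOF. (i) Continue the tosses and the words indefinitely. An initial endpoint causes a stop with probability at most $2u$.

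Condition on the past at the start of a word. The word has length at least $i$ with probability at most $4\cdot2^{-i}$, so its $\sigma_0$ causes a stop with probability at most $4uK^{2/3}$. The midpoint of a cell is an endpoint $i$ steps later with probability $2\cdot2^{-i}$, so it causes a stop with probability at most $2uK^{2/3}$. Since the mean length of a word is 3, the word causes a stop with probability at most $10uK^{2/3}$.

By (D2), for every $l$,

$$E[K^{2/3};\text{ a word starts after }l\text{ tosses}]\le\sum_{w\in\mathcal W}2^{-|w|}2^{2|w|/3}=\Gamma.$$

Thus $P\{\tau\le x\}\le2u+10\Gamma ux$ for $x\ge1$, and the probability is zero for $x<1$. It follows that $\tau$ is stochastically larger than a uniform variable on $[0,1/(Cu)]$, which gives (2.6).

(ii) Fix a cell $S$, with length $s$ and midpoint $x$, and fix $K$ and $(p,q)$. Suppose that some word starts with these values. By (D1)–(D3), applied to $S$ and to its ancestor of length $Ks$,

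$$\sup_{r\ge s^{-2}}|\hat\mu_{q,r}-\mu_q|\ge|\mu_q-x|-s,\qquad \sup_{r\ge(Ks)^{-2}}|\hat\mu_{p,r}-\mu_p|\ge|\mu_p-x|-(M+2)Ks. \tag{2.7}$$

If the descent has had no word of the first kind, the second inequality comes from (2.4) instead. The two events in (2.7) are independent. By (2.3), their joint probability is at most

$$C\exp\{-c(\mu_q-x)^2/s^2-c(\mu_p-x)^2/(Ks)^2\},$$

whose integral against $|\mu_1-\mu_2|\,d\mu$ is at most $CK^2s^3$.

The first nine steps of the word require at most $C\sigma_0^{-2}$ observations. So does the raising that follows a stop within the word, since by (D3) the final cell is longer than $\sigma_0/2$. These operations therefore contribute at most

$$CK^2s^3\sigma_0^{-2}=Cu^{-2}K^{2/3}s=Cu^{-2}(Ks)2^{-|w|/3},$$

with $w$ as in (D2). The ancestor and $w$ determine $S$ and $K$, and the lengths $Ks$ of the cells of any one level sum to 1. By (2.5) the total is at most $Cu^{-2}(L+1)$.

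Now consider a tenth or later step of a word, taken on $\Pi_j$ from a cell of length $s$ and midpoint $x$. By the form of the words, the lower endpoint belongs to $\Pi_j$ and the upper endpoint to the other population $\Pi_i$. On $\{\mu_j<\mu_i\}$, (D1), (D3) and (2.3) bound the probability of such a step by

$$C\exp\{-c[(\mu_i-x)^2+(\mu_j-x)^2]/s^2\}.$$

The integral of this against $|\mu_1-\mu_2|\,d\mu$ is at most $Cs^3$. The step takes at most $2(us)^{-2}$ observations and so contributes at most $Cu^{-2}s$. Summing over all cells completes the proof. □

**3. A class of allocation rules that ask few questions.** The rules depend on $u$, on a small $\eta>0$, and on large constants $\Lambda$, $Q$ (an integer) and $M$, but not on $h$. They consist of a screening phase followed by inspections, and they end at stage $N$ whatever operation is in progress. If a $(D+1)$st question is called for, the rule instead takes all remaining observations from any one undiscarded population.

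*Screening.* This is a form of successive elimination [cf. Even-Dar, Mannor and Mansour (2006)]. Put $\gamma=8k+16$ and $J=[0,1]$. For $t=\gamma,2\gamma,\dots$, with $s=2^{-t}$, round $t$ is as follows.

1. Raise all surviving populations to $\Lambda4^t\log N$ and choose one as pivot.
2. Bisect $J$ by $\gamma+4$ comparisons on the pivot, and let $x$ be the midpoint of the resulting interval.
3. Compare the estimate $\hat\mu$ of each other survivor with $x\pm4s$. If it exceeds $x+4s$, discard the pivot. If it is at most $x-4s$, discard that survivor. After a discard, begin the round again.
4. If there is no discard, replace $J$ by $[x-5s,x+5s]\cap[0,1]$ and go to the next round.

Screening ends as soon as two populations remain. If this happens in round $t$, the first inspection is at level $t_1=t-\gamma$, and its *reference cell* is any cell of that level meeting $J$. For $k=2$ there is no screening, and $t_1=0$. In describing the inspections we call the survivors $\Pi_1$ and $\Pi_2$.

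To *locate* a population is to find a cell of the current level containing its estimate. If the estimate is $z$ cell lengths from the reference cell, a doubling search does this with $C\log(2+z)$ comparisons [Bentley and Yao (1976)].

*Inspection at level $t$.* Put $s=2^{-t}$.

(a) Raise both populations to $4^t$ and locate them. If their cells are at distance at most $Ms$, raise $\Pi_1$ to $u^{-2}4^t$ and locate it again. If the distance is still at most $Ms$, then (2.4) holds, and we perform a descent from the cell of $\Pi_1$. Its final cell gives the level and the reference cell of the next inspection.

(b) In all other cases call the inspection *separated*, and call the population with the higher cell the *leader*. Raise the leader to $Q4^{t+1}$, locate it, and let $y$ be the lower endpoint of its cell. For $n=4^{t+i/Q}$, $i=0,\dots,Q-1$, raise the other population to $n$, locate it, and let $x$ be the upper endpoint of its cell. Commit to the leader for all remaining stages as soon as

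$$n\ge(\log N)^{3/2}\quad\text{and}\quad y-x\ge(1+2\eta)b_n(x),\qquad b_n(x)=\Big\{\frac{2V(x)\log(N/n)}n\Big\}^{1/2}. \tag{3.1}$$

If all $Q$ tests fail, inspect at level $t+1$, taking as reference cell the lower half of the last cell of $\Pi_1$.

The width $b_n$ is essentially that of Lai's confidence bound. Oversampling the leader to obtain the optimal constant is a device used by Jin, Xu, Xiao and Gu (2021).

THEOREM 2. *Define $\lambda$ by* (1.2).

(i) *For every $\varepsilon>0$ there exists $C$ such that, for all large $N$, all $D$ and all $u$ with $(\log N)^{-1}\le u\le\frac12$,*

$$B_N^*(D)\le(1+\varepsilon)\kappa(\log N)^2+Cu^{-2}\log N+4^{-\lambda}\exp\{Cu\log N+C(\log\log N)^2\}. \tag{3.2}$$

(ii) *There exists $c>0$ such that, for all large $N$ and all $D$,*

$$B_N(D)\ge c\max\Big\{\frac{(\log N)^3}{(\lambda^++\log\log N)^2},\ \frac{4^{-\lambda}}{\log N}\Big\}. \tag{3.3}$$

COROLLARY. *Let $D$ depend on $N$. The following statements hold for both $B_N(D)$ and $B_N^*(D)$.*

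(i) *If $\lambda/(\log\log N)^2\to\infty$, then* (1.3) *holds.*

(ii) *The risk is $O((\log N)^2)$ if and only if $\liminf\lambda/(\log N)^{1/2}>0$.*

(iii) *If $\lambda/(\log N)^{1/2}\to\infty$, the risk is asymptotic to $\kappa(\log N)^2$.*

(iv) *If $D/\log_2N\to\beta\le\frac12$, the risk is $N^{1-2\beta+o(1)}$.*

PROOF. The lower bounds follow from (1.1) and (3.3). For the upper bounds in (i)–(iii), take $u=\min\{\frac12,\lambda/(C\log N)\}$. The last term of (3.2) then tends to zero because $\log4>1$. For (iv), take $u=(\log N)^{-1}$. □

EXAMPLE. For normal populations with unit variance and independent means uniform on $[0,1]$, we have $\kappa=k/2$. If $\lambda\sim(\log N)^a$, the least Bayes risk is asymptotic to $\frac k2(\log N)^2$ when $a>\frac12$, and has exact order $(\log N)^{3-2a}$ when $0<a\le\frac12$.

Part (ii) of the theorem is proved in Section 4.

PROOF OF THEOREM 2(i). To pass from level $t$ to level $t+1$, some population must have at least $4^t$ observations. So no level exceeds $L=\lfloor\log_4N\rfloor+1$. Let $\Omega$ be the event that

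$$|\hat\mu_{j,r}-\mu_j|\le(\Lambda r^{-1}\log N)^{1/2}\quad(j\le k,\ r\le N),\qquad \zeta_t\le\Lambda\log N\quad(t\le L).$$

For large $\Lambda$, (2.3) and Lemma 1 give $P_\mu(\Omega^c)\le1/N$. The complement contributes at most 1 to the risk, and we work on $\Omega$. We first bound the risk without the budget, and then the additional risk of exhausting it.

*Step 1: screening.* In round $t$ the estimates of all survivors are within $s$ of their means. If the pivot's mean lies in $J$, it is within $2s$ of $x$. By induction, the best population is never discarded, and at the start of round $t$ all surviving means lie in $J$, where $|J|\le10\cdot2^{\gamma-t}$. The prior probability that three means are this close is at most $C4^{-t}$. Round $t$ thus contributes at most $C4^{-t}\cdot2^{-t}\cdot4^t\log N$, and the total is $O(\log N)$.

Each attempt at a round asks at most $\gamma+4+2k=5\gamma/4$ questions. Hence

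$$\text{at most }5t/4+C\text{ questions are asked up to the end of round }t. \tag{3.4}$$

From now on $\delta$ denotes the absolute difference of the two surviving means. Bounds proved for the pair $\Pi_1,\Pi_2$ are to be summed over the finitely many pairs.

*Step 2: descents and oversampling.* By Theorem 1(ii), the descents and the raisings to $4^t$ that follow them contribute at most $Cu^{-2}\log N$. The raising to $4^{t_1}$ at the first inspection contributes $O(1)$.

The raising to $u^{-2}4^t$ in (a) occurs only if $\delta\le(M+2)\zeta_t2^{-t}$. The same inequality holds if the leader in (b) is the inferior population. By Lemma 1, the probability of this inequality has integral at most $C4^{-t}$ against $\delta\,d\mu$. These two operations therefore contribute at most $Cu^{-2}$ per level.

*Step 3: wrong commitments.* Suppose that (3.1) holds with leader $\Pi_i$, although $\mu_i=\mu_j-\delta$. Then

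$$y-\mu_i\ge\eta b_n(x)+\delta/2\qquad\text{or}\qquad\mu_j-x\ge(1+\eta)b_n(x)+\delta/2.$$

The leader has at least $Qn$ observations. If $Q\eta^2$ is large enough, (2.3) bounds the probability of the first alternative by $2(n/N)e^{-cn\delta^2}$.

Since $n\ge(\log N)^{3/2}$, we have $b_n\to0$ uniformly. Also $I(x,x+b)\sim b^2/(2V(x))$ uniformly as $b\to0$. For large $N$, the second alternative and (2.1) therefore imply

$$nI(x,\mu_j)\ge\log(N/n)+cn\delta^2.$$

The estimate of $\mu_j$ is at most $x$, so by (2.2) this alternative has probability at most $(n/N)e^{-cn\delta^2}$.

A wrong commitment loses at most $N\delta$. Each of the $O(\log N)$ values of $n$ thus contributes at most $C\int_0^\infty n\delta e^{-cn\delta^2}d\delta\le C$.

*Step 4: failed tests.* Every inferior observation not yet counted is taken from some $\Pi_j$ after a failed test in which the leader is the best population. A failure at $n$ leads to at most $(4^{1/Q}-1)n+1$ such observations. The values $n<(\log N)^{3/2}$ contribute $O((\log N)^{3/2})$.

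For larger $n$, failure implies $\delta\le(1+2\eta)b_n(x)+2\zeta_t2^{-t}$, while $|x-\mu_j^*|\le\delta+\zeta_t2^{-t}$. The Lipschitz constant of $b_n$ tends to zero uniformly. Hence, for large $N$,

$$\delta=\mu_j^*-\mu_j\le(1+3\eta)b_n(\mu_j^*)+C\zeta_tn^{-1/2}.$$

Integrate the probability of this event against $\delta h\,d\mu$ and sum over $j$. By Lemma 1, the region $\delta>(1+3\eta)b_n(\mu_j^*)$ gives $O(n^{-1}(\log N)^{1/2})$. By the uniform continuity of $h$, the remaining region gives at most

$$n^{-1}\{2\kappa(1+3\eta)^2\log(N/n)+o(\log N)\}.$$

Summing over the values $n=4^{i/Q}\le N$, we find that failed tests contribute at most

$$\Big\{(1+3\eta)^2\,\frac{Q(4^{1/Q}-1)}{\log4}+o(1)\Big\}\kappa(\log N)^2.$$

Choose $\eta$ small and then $Q$ large. Steps 1–4 give the first two terms of (3.2).

*Step 5: exhausting the budget.* If the budget is exhausted in round $t$ of screening, then $t\ge4D/5-C$ by (3.4). By Step 1, the additional risk is at most $CN\sum_{t\ge4D/5-C}8^{-t}\le C4^{-\lambda}$.

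Now let $\Omega'$ be the part of $\Omega$ on which screening ends with survivors $\Pi_1,\Pi_2$. Let $D'$ be the number of questions asked without the budget. On $\Omega'$,

$$\text{the reference cell at level }t\text{ is within }\delta+C\zeta_t2^{-t}\text{ of both means.} \tag{3.5}$$

For the first inspection this follows from Step 1, and after a separated inspection it follows from the definition of $\zeta_t$. After a descent it follows from (D1), since by (D3) both final endpoints have tolerance less than $2^{1-t}$. Consequently, an inspection at level $t$ asks at most $C\log(2\zeta_t+2^t\delta)$ questions, apart from any descent that it starts. Neither this constant nor the one in (3.5) depends on $M$.

For large $N$, every level $t$ that is reached satisfies

$$2^t\delta\le(\log N)^4. \tag{3.6}$$

For $t=t_1$ this follows from Step 1. If $t$ is reached after a separated inspection, then either $4^{t-1}<(\log N)^{3/2}$, or the inequalities in Steps 2 and 4 give $\delta\le C2^{-t}\log N$. Suppose that $t$ is reached during a word that began at a cell of length $s$. Then (2.7) gives $\delta\le CKs\log N$, while (D3) gives $K\le u^{-3/2}$ and $s\le2^{1-t}/u$. Since $u\ge(\log N)^{-1}$, (3.6) follows.

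Call a level *early* if $2^t\delta\le1$. There is at most one inspection per level. By (3.6), the inspections that are not early ask $O((\log\log N)^2)$ questions in all. Each step of a descent raises the level by one, so the descents ask at most $t'-t_1$ questions, where $t'\le L$ is the last level. Combining these facts with (3.4) and (3.6), we obtain

$$4^{D'}\le e^{C(\log\log N)^2}\min(\delta^{-2},N)\,2^{t_1/2}\,G,\qquad G=\prod_t C_0e^{c_0\zeta_t/4}. \tag{3.7}$$

The product is over the levels of the early inspections, and $C_0$ does not depend on $M$. By Step 1,

$$2^{t_1/2}\le C\Big(1+\sum_{j\ge3}|\mu_j-\mu_1|^{-1/2}\Big).$$

By Markov's inequality, the additional risk on $\Omega'$ is at most $CN4^{-D}\int\delta E_\mu[4^{D'};\Omega']\,d\mu$. Insert (3.7) and integrate first over $\mu_1$ with the differences $\mu_j-\mu_1$ fixed, using Lemma 2 below. The remaining integral over the differences is $O(\log N)$. Since $N4^{-D}=4^{-\lambda}$, this gives the last term of (3.2). □

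LEMMA 2. *If $M$ is large enough, then uniformly in the differences $\mu_j-\mu_1$,*

$$\int E_\mu[G;\Omega']\,d\mu_1\le CLe^{CuL}.$$

PROOF. Paths with no early inspection contribute at most 1. On any other path, let the early inspections have levels $t_1<\dots<t_m$ and reference cells $S_1,\dots,S_m$. The *itinerary* of the path consists of $S_1$ and, for each $i<m$:

- the displacement $z_i\in\mathbb Z$, in cells, from $S_i$ to the cell where $\Pi_1$ was last located in that inspection;
- either the mark "separated" or the answer string of the ensuing descent.

The itinerary determines all the $t_i$ and $S_i$. Suppose that it has $f$ marks and $\nu$ strings $w_1,\dots,w_\nu$. Then $m=1+f+\nu$ and $t_m-t_1=f+\sum|w_i|$.

Put $\Sigma=\sum_{i\le m}\zeta_{t_i}$. An early inspection at level $t$ is separated only if $\zeta_t>M$. Together with (3.5), this shows that the itinerary can occur only if

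$$\Sigma\ge Mf,\qquad\Sigma\ge c\sum|z_i|,\qquad\Sigma\ge c\,2^{t_m}\operatorname{dist}(\mu_1,S_m).$$

Write $G=C_0^me^{c_0\Sigma}(e^{-c_0\Sigma/4})^3$ and apply one of these inequalities to each of the last three factors. By Lemma 1, the itinerary contributes to $E_\mu[G;\Omega']$ at most

$$C^m\exp\Big\{-c_0Mf/4-c\sum|z_i|-c\,2^{t_m}\operatorname{dist}(\mu_1,S_m)\Big\}.$$

Integrate over $\mu_1$, and sum over the $z_i$ and the $2^{t_1}$ choices of $S_1$. The result is at most $C_1^me^{-c_0Mf/4}2^{t_1-t_m}$, where $C_1$ does not depend on $M$. Choose $M$ so that $C_1e^{-c_0M/4}\le1$. The bound becomes

$$C_1^{\nu+1}\,2^{-f}\prod_{i\le\nu}2^{-|w_i|}.$$

Summing over the numbers of marks before, between and after the strings gives a factor $2^{\nu+1}$. The sum of $\prod2^{-|w_i|}$ over the strings is at most $P\{\tau_1+\dots+\tau_\nu\le L\}$. Apply (2.6), and sum over $\nu\ge0$ and $t_1\le L$. □

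**4. Entropy bounds and the proof of Theorem 2(ii).** Consider a rule with budget $D$ and Bayes risk $B$. The Bayes risk is an average over the seed, so we may assume that the rule is deterministic. Let $Z$ be its string of answers, which takes at most $2^D$ values. For $0\le t<L$, let $Z_t$ consist of the answers obtained while at most $4^t$ observations have been taken. Then $Z_t$ determines $Z_{t-1}$ and the first $4^t$ allocations. It is a function of $Z$, and also of the first $4^t$ observations from each population.

Since $h$ is bounded below, we can fix $\mu_3,\dots,\mu_k\in[0,\frac12]$ so that

$$\int_{1/2}^1\int_{1/2}^1\rho(x,y)\,dx\,dy\le CB,\qquad\rho(x,y)=R_N(x,y)+R_N(y,x). \tag{4.1}$$

Here and below only $\mu_1$ and $\mu_2$ are displayed.

An event $\{Z_t=z\}$ is an intersection of events that each concern one population. Its probability is therefore a product of functions of the separate means, and

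$$\alpha_t(x,y):=\sum_z\{P_{x,x}(Z_t=z)P_{y,y}(Z_t=z)\}^{1/2}=\sum_z\{P_{x,y}(Z_t=z)P_{y,x}(Z_t=z)\}^{1/2}.$$

This is the cut-and-paste identity of Bar-Yossef, Jayram, Kumar and Sivakumar (2004). Define $\alpha(x,y)$ in the same way from $Z$.

For $x>y\ge\frac12$ and $n\le N$,

$$\rho(x,y)\ge\tfrac12n(x-y)\big[P_{x,y}\{T_n(1)\le n/2\}+P_{y,x}\{T_n(1)>n/2\}\big].$$

Probability vectors $p,p'$ satisfy $\sum\min(p,p')\ge\frac12(\sum\sqrt{pp'})^2$. Hence

$$\rho(x,y)\ge\tfrac144^t|x-y|\,\alpha_t^2(x,y),\qquad\rho(x,y)\ge\tfrac14N|x-y|\,\alpha^2(x,y). \tag{4.2}$$

A good rule must thus reveal the common value of two equal means. Let $H(x)$ be the entropy of $Z$ under $P_{x,x}$, in natural units, and put $\bar H=2\int_{1/2}^1H(x)\,dx$. The next lemma shows that a small budget leaves little room for this entropy.

LEMMA 3. *For large $N$,*

$$\bar H\le\lambda\log2+\tfrac12\log(CB\log N).$$

PROOF. Let $\xi,\xi'$ be independent and uniform on $[\frac12,1]$. Let $p_x$ be the law of $Z$ under $P_{x,x}$, put $\bar p=Ep_\xi$, and draw $Z$ from $p_\xi$. The mutual information $\mathcal I$ between $\xi$ and $Z$ is at most $D\log2-\bar H$. Two applications of Jensen's inequality give the standard bound [cf. Haussler and Opper (1997)]

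$$E\alpha(\xi,\xi')=E\Big(E\big[\{\bar p(Z)/p_\xi(Z)\}^{1/2}\,\big|\,Z\big]^2\Big)\ge e^{-\mathcal I}.$$

On the other hand, split the expectation at $|\xi-\xi'|=N^{-1/2}$. The Cauchy–Schwarz inequality, (4.1) and (4.2) give

$$E\alpha(\xi,\xi')\le CN^{-1/2}+C\Big\{\log N\iint|x-y|\,\alpha^2\,dx\,dy\Big\}^{1/2}\le C\Big(\frac{B\log N}N\Big)^{1/2},$$

where we used $B\ge1$, which follows from (1.1). Combining these inequalities proves the lemma. □

In the other direction, answers cannot be sensitive to the parameter without being random, and the required entropies at different scales add. Put

$$v_t(x)=\sum_z\Big|\frac{d}{dx}P_{x,x}(Z_t=z)\Big|.$$

LEMMA 4. *For every $x\in[\frac12,1]$,*

$$\sum_{t<L}2^{-t}v_t(x)\le CH(x).$$

PROOF. All expectations are under $P_{x,x}$. The score

$$W_t=V(x)^{-1}\sum_{j=1}^2\sum_{r\le4^t}(Y_{j,r}-x)$$

satisfies $|W_t|\le C2^t\zeta_t$ and $v_t(x)=E|E(W_t|Z_t)|$. Let $Z_{-1}$ be constant, and put

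$$\Delta_t=E(W_t|Z_t)-E(W_t|Z_{t-1}).$$

The increment $W_t-W_{t-1}$ has mean zero and is independent of $Z_{t-1}$. Therefore $E(W_t|Z_t)=\sum_{l\le t}\Delta_l$, and

$$\sum_{t<L}2^{-t}v_t(x)\le2\sum_{t<L}2^{-t}E|\Delta_t|. \tag{4.3}$$

For each value of $Z_{t-1}$, select a conditionally most probable value of $Z_t$. Let $F_t$ be the event that $Z_t$ differs from the selected value, and put

$$a_t=\tfrac12\{1_{F_t}+P(F_t|Z_{t-1})\}.$$

This is a function of $Z$ with values in $[0,1]$. Given $Z_{t-1}$, the variable $\Delta_t$ has mean zero and is constant off $F_t$. Hence

$$E|\Delta_t|\le2E(|\Delta_t|1_{F_t})\le4E(a_t|W_t|)\le C2^tE(a_t\zeta_t). \tag{4.4}$$

On $F_t$ the observed value of $Z_t$ has conditional probability at most $\frac12$. Thus $p_x(Z)\le2^{-\sum1_{F_t}}$, and

$$E\sum a_t=E\sum1_{F_t}\le H(x)/\log2. \tag{4.5}$$

It remains to account for the dependence of the weights $a_t$ on the data, which we do as in the selection bounds of Russo and Zou (2016). For each possible $z$, Jensen's inequality and Lemma 1 give

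$$\exp\Big\{c_0E\Big(\sum a_t\zeta_t\,\Big|\,Z=z\Big)\Big\}\le\frac{E\exp\{c_0\sum a_t(z)\zeta_t\}}{p_x(z)}\le\frac{\exp\{C\sum a_t(z)\}}{p_x(z)}.$$

Take logarithms and average over $z$. By (4.5), $E\sum a_t\zeta_t\le CH(x)$. The lemma now follows from (4.3) and (4.4). □

PROOF OF THEOREM 2(ii). Since $\bar H\ge0$, Lemma 3 gives $B\ge c4^{-\lambda}/\log N$.

For the other bound, put $\beta_t=1+\int_{1/2}^1v_t(x)\,dx$. By Lemma 4,

$$\sum_{t<L}2^{-t}\beta_t\le C(1+\bar H). \tag{4.6}$$

The quantity $1-\alpha_t(x,x+\delta)$ is at most the total variation distance between the two laws of $Z_t$, and hence at most $\frac12\int_x^{x+\delta}v_t$. For $0<\delta\le1/(4\beta_t)$, it follows that

$$\int_{1/2}^{3/4}\alpha_t(x,x+\delta)\,dx\ge\tfrac18,\qquad\int_{1/2}^{3/4}\alpha_t^2(x,x+\delta)\,dx\ge\tfrac1{16}.$$

The largest of a set of distinct powers of 4 is at least three quarters of their sum. So (4.2) gives, for $0<\delta\le\frac14$,

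$$\int_{1/2}^{3/4}\rho(x,x+\delta)\,dx\ge c\,\delta\sum_{t<L}4^t\,1\{\delta\le1/(4\beta_t)\}.$$

Integrate over $\delta$, and use (4.1), the convexity of $y^{-2}$ and (4.6):

$$B\ge c\sum_{t<L}(2^{-t}\beta_t)^{-2}\ge\frac{cL^3}{\big(\sum_{t<L}2^{-t}\beta_t\big)^2}\ge\frac{c(\log N)^3}{(1+\bar H)^2}.$$

If $B>(\log N)^3$, the first bound in (3.3) is immediate. Otherwise Lemma 3 gives $1+\bar H\le C(\lambda^++\log\log N)$, and that bound follows. □

**5. Discussion.** The upper bound uses only comparisons, while the lower bound allows arbitrary questions about one population. Theorem 2 therefore also gives the number of bits that $k$ treatment centers, each holding the data on one treatment, must send when polled by a coordinator. In the range covered by (1.3), no other coding of the data improves on thresholds by more than a constant factor in the risk. Two features of the model matter here: the budget holds on every sample path, and the coordinator sets the times of the questions, so silence carries no information.

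The results are asymptotic and Bayesian. We have not tried to make the constants small, and we do not claim that the rules of Section 3 have the optimality at fixed parameter values that Lai's rules possess. One boundary case also remains. If $\lambda\sim a(\log N)^{1/2}$, Theorem 2 shows that the ratio of $B_N(D)$ to $\kappa(\log N)^2$ is bounded, that its limit points have order $a^{-2}$ as $a\to0$, and that they tend to 1 as $a\to\infty$. Whether the ratio can tend to 1 for a finite $a$ is not settled here.
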